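\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{^\star}
\newcommand{\eps}{\varepsilon}

\title{When Mini-Batch Clipped SGD Solves Linear Regression:\\ A Classification under Symmetric Unimodal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when SGD with a fixed clipping map, such as norm, coordinate-wise or spectral clipping of the mini-batch gradient, solves well-specified linear regression. Let the batch size be at least 2, the dimension at least 4, and the label noise symmetric and unimodal, with a bounded density and a finite mean. Clipping then has no bias at the optimum. We prove that the method converges for every finitely supported, full-rank feature distribution if and only if the noise is Gaussian and the map preserves directions up to a fixed symmetric positive definite preconditioner. In every other case, there are features and an initial point for which small square-summable step sizes keep the iterates away from the optimum forever, with high probability. In contrast, double sampling converges for every threshold and every mean-zero noise of finite variance.
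\end{abstract}

\section{Introduction}

Practitioners usually clip the mini-batch gradient at a threshold that they set once and never change. Most convergence guarantees for clipping concern a different algorithm. Gaash, Levy and Carmon~\cite{GLC} recover the rate of SGD on convex $(L_0,L_1)$-smooth functions with a threshold that grows with the number of steps. They also use \emph{double sampling}, in which the clipping factor comes from an independent stochastic gradient. Their experiments showed no benefit from the second sample, and they asked whether it can be dropped. It can, provided that the threshold still grows~\cite{EK}. This leaves the algorithm that is actually used, with one stochastic gradient per step and one fixed threshold.

That algorithm is known to fail when the noise is skewed, because the mean clipped gradient need not vanish at the optimum~\cite{CWH,KHS}. The usual remedy in theory is to assume symmetric noise. If the gradient noise is symmetric at every point, a wide family of bounded nonlinearities converges~\cite{PT,CWH,Jak}. We study the following family.

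\begin{definition}\label{def:map}
A \emph{clipping map} is a continuous odd function $\phi:\R^n\to\R^n$ such that, over $g\ne0$, we have $\inner{\phi(g)}{g}>0$ and the ratio $\norm{\phi(g)}/\min\{1,\norm g\}$ is bounded away from $0$ and $\infty$.
\end{definition}

\noindent The definition covers clipping in any norm at any threshold, as well as clipping of coordinates or singular values. It also covers the regularized forms of normalized SGD, sign SGD and gradient orthogonalization.

\paragraph{Motivation for studying linear regression.}
In a statistical model, the natural symmetry assumption concerns the \emph{label} noise. The simplest such model is linear regression with independent symmetric errors. Its objective is a strongly convex quadratic, and the mean clipped gradient vanishes at the true parameter for every clipping map. With batch size one, norm clipping is SGD on a Huber loss~\cite{Song}, and it converges. One might therefore expect mini-batch clipping to be harmless in this model. We show that it is harmless for all feature distributions only in one special case.

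\paragraph{Our contribution.}
Consider batch size $b\ge2$, finitely supported full-rank features, and symmetric unimodal label noise with a bounded density and a finite mean.
\begin{itemize}[leftmargin=*]
\item In dimension $n\ge4$, we classify all pairs of a clipping map and a noise law (Theorem~\ref{thm:main}). Clipped SGD converges for every feature distribution if and only if the noise is Gaussian and $\phi(g)=\alpha(g)Mg$, for a scalar function $\alpha$ and a symmetric positive definite matrix $M$. Thus ordinary norm clipping fails on some problem with Laplace, logistic, uniform or Student noise, whatever the threshold and the batch size $b\ge2$. Coordinate-wise and spectral clipping fail even with Gaussian noise.
\item For direction-preserving maps and non-Gaussian noise, we show that the failure can take any form that the symmetry permits (Theorem~\ref{thm:universal}). With two auxiliary coordinates initialized at their true values, the rescaled iterates can approximate the flow of any odd Lipschitz vector field. For example, they can circle the optimum forever.
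\item We show that double sampling restores convergence at every threshold, for any mean-zero noise of finite variance (Theorem~\ref{thm:double}). At a fixed threshold, the second sample in~\cite{GLC} therefore cannot simply be dropped, even for quadratics with symmetric label noise.
\end{itemize}

The negative results are worst-case statements. The features depend on the map, the noise and the batch size, and their norms vary enormously. We do not claim that typical data behave this way.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} states the theorems and sketches their proofs, Section~\ref{sec:example} works out a small instance, and Section~\ref{sec:conclusion} concludes. The appendices contain the full proofs.

\section{Related work}\label{sec:related}

\paragraph{Clipping with a growing threshold.}
Zhang et al.~\cite{Zhang} introduced $(L_0,L_1)$-smoothness to explain the benefit of clipping. In the stochastic convex case, Gaash et al.~\cite{GLC} treat light tails with double sampling, and El Bakkali El Kadi et al.~\cite{EK} treat heavy tails with a single sample. The oracle complexity under light tails is now known~\cite{Everest}. In these works the algorithm is tuned to the iteration budget or the target accuracy. Here the clipping map stays fixed.

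\paragraph{Bias and symmetric noise.}
Chen et al.~\cite{CWH} and Koloskova et al.~\cite{KHS} show that a fixed threshold can displace the rest point of SGD under asymmetric noise; see also~\cite{Suv}. Chen et al.\ also give a symmetric bimodal example with an interval of rest points, which unimodality rules out. On the positive side, Polyak and Tsypkin~\cite{PT}, Chen et al.~\cite{CWH} and Jakoveti\'c et al.~\cite{Jak} prove convergence when the gradient noise is symmetric at every iterate. In our model it is symmetric at the optimum, but random features can make it asymmetric elsewhere.

\paragraph{Nonlinear updates for linear models.}
Song et al.~\cite{Song} identify per-example clipping in generalized linear models with a Huber-type loss, and note that for other convex losses the clipped field need not be a gradient. Marshall et al.~\cite{Marshall} derive the high-dimensional dynamics of clipped least squares with batch size one. Sign-based updates are known to fail for particular feature distributions~\cite{Sethares,Kari}, which anticipates our condition on the map. We know of no published necessary and sufficient condition for this family of methods, nor of a published result showing that norm clipping can fail under our assumptions.

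\paragraph{Independent samples.}
Decorrelating the scaling of a step from its direction is an established idea, used for Adam~\cite{AdaShift}, for normalized SGD~\cite{Yang} and for clipping~\cite{GLC}. Theorem~\ref{thm:double} is a short application of it.

\paragraph{Techniques.}
We follow the ODE method of stochastic approximation~\cite{Benaim}. Embedding arbitrary dynamics in an attracting set goes back to Smale~\cite{Smale}, and other learning dynamics are known to be universal in various senses~\cite{AFP,CRW}. Our density argument combines duality in the style of Cybenko~\cite{Cybenko} with Maxwell's characterization of the Gaussian by rotation invariance.

\section{Analysis}\label{sec:analysis}

\paragraph{Notation.}
Norms and inner products are Euclidean. We write $A\asymp B$ if $A/B$ is bounded away from $0$ and $\infty$. When a vector is split as $x=(y,z)$, the subscripts $y$ and $z$ denote the corresponding blocks of other vectors.

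\paragraph{Problem setting.}
A \emph{design} is a finitely supported distribution on $\R^n$ whose support spans $\R^n$. An example consists of a feature $a$ drawn from the design and the label $\inner{a}{x\opt}-\xi$, where $\xi$ is independent of $a$. The excess squared loss and its stochastic gradient on $b$ independent examples are
\[
f(x)=\tfrac12\E\inner{a}{x-x\opt}^2,
\qquad
\mathcal G(x)=\frac1b\sum_{i=1}^b\big(\inner{a_i}{x-x\opt}+\xi_i\big)a_i .
\]

\begin{assumption}\label{ass:noise}
The noise $\xi$ has a bounded even density $q$ that is non-increasing on $[0,\infty)$, and $\E|\xi|<\infty$.
\end{assumption}

\paragraph{Notes on our assumptions.}
Assumption~\ref{ass:noise} is meant to favor clipping. Symmetry removes the bias at $x\opt$, and unimodality removes the flat regions of the Huber risk. Infinite variance is allowed.

\paragraph{Algorithms.}
Let $g_t$ and $g_t^c$ be independent draws of $\mathcal G(x_t)$. The maps in Table~\ref{tab:maps} have the form $\phi(g)=P(g)g$ for a linear operator $P(g)$. We compare the updates
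\begin{align}
x_{t+1}&=x_t-\eta_t\,\phi(g_t) &&\text{(clipped SGD)},\label{eq:single}\\
x_{t+1}&=x_t-\eta_t\,P(g_t^c)\,g_t &&\text{(double sampling)}.\label{eq:double}
\end{align}
The step sizes $\eta_t\ge0$ are deterministic. They are \emph{admissible} if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. An event holds \emph{for small steps} if, for each $\beta>0$, there is $\bar\eta>0$ such that the event has probability at least $1-\beta$ whenever $\sum_t\eta_t^2\le\bar\eta^2$.

\begin{definition}
A method is \emph{consistent} if $x_t\to x\opt$ almost surely for every design, every $x_0$ and all admissible step sizes. It \emph{has a trap} if there are a design, a point $x_0$ and $r>0$ such that $\inf_t\norm{x_t-x\opt}\ge r$ holds for small steps.
\end{definition}

\begin{table}[ht]
\centering
\caption{Consequences of Theorems~\ref{thm:main} and~\ref{thm:double} for $n\ge4$, $b\ge2$ and any $c>0$, under Assumption~\ref{ass:noise}. The last column needs finite variance. In the last row, $g$ is a matrix with at least two rows and two columns.}
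\label{tab:maps}
\vspace{0.08in}
\begin{tabular}{llccc}
\toprule
& $P(g)$ & Gaussian & non-Gaussian & double sampling\\
\midrule
standard & $\min\{1,c/\norm g\}\,I$ & consistent & trap & consistent\\
implicit & $(c+\norm g)^{-1}I$ & consistent & trap & consistent\\
coordinate-wise & $\mathrm{diag}(\min\{1,c/|g_i|\})$ & trap & trap & consistent\\
soft sign & $\mathrm{diag}((c+|g_i|)^{-1})$ & trap & trap & consistent\\
spectral & $X\mapsto(cI+gg^\top)^{-1/2}X$ & trap & trap & consistent\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Clipped SGD}

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $b\ge2$, let $\phi$ be a clipping map, and suppose Assumption~\ref{ass:noise} holds. Then \eqref{eq:single} is consistent if
\begin{enumerate}[label=(\roman*),nosep]
\item $\xi$ is Gaussian, and
\item $\phi(g)=\alpha(g)Mg$ for a scalar function $\alpha$ and a symmetric positive definite matrix $M$.
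\end{enumerate}
If either condition fails, then \eqref{eq:single} has a trap.
\end{theorem}

\noindent The last three maps in Table~\ref{tab:maps} violate (ii). Their behavior near $0$ would force $M$ to be a multiple of $I$, yet they change the direction of some vectors.

\paragraph{Normalization.}
In all proofs about \eqref{eq:single}, we translate so that $x\opt=0$, and we absorb the factor $1/b$ into $\phi$. This affects neither Definition~\ref{def:map} nor condition (ii). Thus
\[
g=\sum_{i=1}^b r_ia_i,\qquad r_i=\inner{a_i}{x}+\xi_i,\qquad F(x):=\E\,\phi(g).
\]
When $\phi(g)=\alpha(g)Mg$, we also write $G(x):=\E[\alpha(g)g]$, so that $F=MG$.

\paragraph{Proof sketch.}
Under Gaussian noise, the likelihood ratio of the residuals at $x$ and at $0$ is an increasing function of $\inner{g}{x}$. This gives $\inner{G(x)}{x}>0$ for every even positive $\alpha$, and consistency follows. The converse consists of three claims.

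\begin{claim}\label{cl:form}
If there is no trap, then $\phi(g)=\alpha(g)Mg$ for a matrix with $\inner{Mv}{v}>0$ for all $v\ne0$.
\end{claim}
\begin{claim}\label{cl:gauss}
If $\phi$ has this form and $\xi$ is not Gaussian, then there is a trap.
\end{claim}
\begin{claim}\label{cl:sym}
If $\phi$ has this form, $\xi$ is Gaussian and $M\ne M^\top$, then there is a trap.
\end{claim}

\paragraph{Proof sketch of Claim~\ref{cl:form}} (see Lemmas~\ref{lem:half}--\ref{lem:form}).
Features orthogonal to a vector $u$ can hold the iterates near the line $\R u$. If there is no trap, no additional rare feature can push them outward along this line. Hence the mean updates of all single features lie in a common half-space. Linearizing at the optimum gives a map that sends hyperplanes into hyperplanes. The fundamental theorem of projective geometry then makes it linear up to scaling.

\paragraph{Proof sketch of Claims~\ref{cl:gauss} and~\ref{cl:sym}} (see Lemmas~\ref{lem:dense}, \ref{lem:slow} and~\ref{lem:trap}).
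Take two nearly parallel features whose norms are of order $L$. When they share a batch, their residuals occasionally almost cancel. Such a batch is clipped much less than a typical one. Since $\alpha(g)\asymp1/\norm g$ for large $g$, near-cancellations receive total weight of order $(\log L)/L$, while the other outcomes contribute $O(1/L)$. For large $L$, the sideways drift is therefore a conditional mean given exact cancellation.

To compute it, rotate the two noise variables by an angle $\theta\in(0,\pi/2)$:
\[
U_\theta=\xi_1\cos\theta+\xi_2\sin\theta,\qquad W_\theta=\xi_1\sin\theta-\xi_2\cos\theta .
\]
Let $q_\theta$ be the density of $U_\theta$, and let $K_\theta$ be the density of the signed measure $A\mapsto\E[W_\theta\mathbf 1\{U_\theta\in A\}]$. A suitable pair of features generates, on a chosen $d$-dimensional subspace, the \emph{pair field}
\begin{equation}\label{eq:pair}
\Gamma_{\theta,u,v}(y)=\big[\inner{v}{y}\,q_\theta(\inner{u}{y})-K_\theta(\inner{u}{y})\big]\,v,\qquad u,v\in\R^d .
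\end{equation}
Different pairs barely interact, so we can realize any positive combination of pair fields.

For Gaussian noise, $U_\theta$ and $W_\theta$ are independent and $K_\theta=0$. For every other law, the second term of \eqref{eq:pair} generates a dense set of odd vector fields, including outward ones. This gives Claim~\ref{cl:gauss}. The first term is a damping along $v$ that acts only where $\inner{u}{y}$ is small. A non-symmetric $M$ turns such damping into an outward spiral, which gives Claim~\ref{cl:sym}.

\subsection{Dynamics under non-Gaussian noise}

The drift $F$ is always odd. The next theorem shows that, after adding two dimensions, oddness is the only constraint on the approximate dynamics.

\begin{theorem}\label{thm:universal}
Let $b\ge2$ and $n\ge d+2$, let $\phi(g)=\alpha(g)g$ be a clipping map, and suppose Assumption~\ref{ass:noise} holds with non-Gaussian $\xi$. Let $V:\R^d\to\R^d$ be odd and Lipschitz, let $\Phi$ be the flow of $\dot y=V(y)$, and let $R,T,\eps>0$. There exist a design and $\delta,\kappa>0$ with the following property. For the iterates of \eqref{eq:single}, write $\delta(x_t-x\opt)=(Y_t,Z_t)\in\R^d\times\R^{n-d}$ and $\tau_t=\kappa\sum_{j<t}\eta_j$. If $Z_0=0$, then for small steps $\sup_t\norm{Z_t}\le\eps$ and
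\[
\norm{Y_t-\Phi_{\tau_t-\tau_s}(Y_s)}\le\eps
\quad\text{for all $s\le t$ with $\norm{Y_s}\le R$ and $\tau_t-\tau_s\le T$.}
\]
\end{theorem}

\noindent The bound holds on all time windows simultaneously. If $V$ has an attracting cycle, then with small admissible steps the iterates started on it travel around it forever, with high probability. A Lipschitz field on a closed ball that avoids the origin extends to an odd Lipschitz field, so on such a ball any flow can be approximated.

\subsection{Double sampling}

\begin{theorem}\label{thm:double}
Run \eqref{eq:double} with admissible step sizes.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $P$ be bounded and measurable. Suppose that on each bounded set of $g$ there is $\mu>0$ with $\inner{P(g)v}{v}\ge\mu\norm v^2$ for all $v$. If $\xi$ has mean zero and finite variance, then the method is consistent for all $n,b\ge1$.
\item Let $P(g)=\min\{1,c/\norm g\}I$ with any $c>0$. Let $f$ be any differentiable convex function with a minimizer, and $\mathcal G$ any unbiased oracle with $\E\norm{\mathcal G(x)-\nabla f(x)}^2\le\sigma^2(1+\norm x^2)$. Then $x_t$ converges almost surely to a minimizer.
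\end{enumerate}
\end{theorem}

\noindent The reason is that the mean update factors as $\E[P(g^c)]\nabla f(x)$, which is positively aligned with the gradient. Neither symmetry nor unimodality is needed.

\section{A worked example}\label{sec:example}

Our general construction gains only a factor of $\log L$, so it needs huge features. With two-point noise, which lies outside Assumption~\ref{ass:noise}, cancellation has constant probability and the mechanism can be checked by hand.

Take the uniform design on $(\pm10,60)$ and $(\pm11,61)$, equally likely noise values $\pm2$, batch size $2$, and standard clipping with $c=1$. The averaged gradient is $\frac12Q(x-x\opt)+\zeta$, where $Q=a_1a_1^\top+a_2a_2^\top$ and $\zeta=\pm a_1\pm a_2$. The Jacobian of the mean clipped gradient at $x\opt$ is $\frac1{128}\sum D\phi(\zeta)Q$, summed over $64$ cases. It is diagonal because the design is invariant under reflection of the first coordinate. The $(1,1)$ entries of the summands are as follows.
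\begin{itemize}[leftmargin=*,nosep]
\item In 8 cases $\zeta=0$ and $D\phi=I$. These entries sum to $8(10^2+11^2)=1768$.
\item In 8 cases $\zeta=(\pm1,\pm1)$. Each entry is $(221-1271)/(2\sqrt2)$, so their sum is below $-2969$.
\item In the other 48 cases, each entry is at most $\norm{Qe_1}/\norm\zeta\le13$, so their sum is at most $624$.
\end{itemize}
The total is negative. Hence the mean dynamics are repelled from the true parameter along the first axis.

\section{Conclusion}\label{sec:conclusion}

Symmetric label noise removes the bias of clipping at the optimum, but it does not guarantee that mini-batch clipping converges. In the setting of Theorem~\ref{thm:main}, convergence on all designs requires both Gaussian noise and a map that preserves directions up to preconditioning. Under finite variance, double sampling needs neither.

Two questions remain open. One is which regularity conditions on the features exclude traps at a given batch size. The other is whether a similar classification holds for methods with momentum, which our analysis does not cover.

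\appendix

\section{Lemmas on Probability}

We use the following case of the Robbins--Siegmund theorem~\cite{RS}. Let $A_t,D_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, and let $\beta_t\ge0$ be deterministic and summable. If $\E[A_{t+1}\mid\mathcal F_t]\le(1+\beta_t)A_t-D_t+\beta_t$, then almost surely $A_t$ has a finite limit and $\sum_tD_t<\infty$.

\begin{lemma}\label{lem:barrier}
Consider \eqref{eq:single}, and let $h:\R^n\to\R$ have a bounded Lipschitz gradient.
\begin{enumerate}[label=(\alph*),nosep]
\item For each $\eps>0$, for small steps, all $s<t$ satisfy
\[
\Big|h(x_t)-h(x_s)+\sum_{j=s}^{t-1}\eta_j\inner{\nabla h(x_j)}{F(x_j)}\Big|\le\eps .
\]
\item Let $h(x_0)\le h_-<h_+$ and $\Omega\subseteq\R^n$, and suppose $\inner{\nabla h}{F}\ge0$ on $\Omega\cap\{h_-\le h\le h_+\}$. Then for small steps, if all iterates lie in $\Omega$, all of them satisfy $h(x_t)\le h_+$.
\end{enumerate}
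\end{lemma}

\begin{proof}
(a) Since $\phi$ is bounded, Taylor's theorem writes the expression as $m_t-m_s+O(\sum_j\eta_j^2)$, where $m_t=\sum_{j<t}\eta_j\inner{\nabla h(x_j)}{F(x_j)-\phi(g_j)}$. This is a martingale, and Doob's inequality gives $\E\sup_tm_t^2=O(\sum_j\eta_j^2)$.

(b) Let $t$ be the first index with $h(x_t)>h_+$, and let $s<t$ be the last earlier index with $h(x_s)\le h_-$. The terms of the sum in (a) with $s<j<t$ are non-negative. Hence $h(x_t)\le h_-+O(\eta_s)+\eps$, which is a contradiction when $\eps$ and the steps are small.
\end{proof}

Part (b) also applies when $h$ or $-h$ is a positive semidefinite quadratic form. To see this, compose $h$ with a smooth non-decreasing function that is the identity near $[h_-,h_+]$ and has a compactly supported derivative.

We next study the functions in \eqref{eq:pair}. Conditioning on one noise variable gives
\[
K_\theta(s)=\E\Big[\xi\,q\Big(\frac{s-\xi\cos\theta}{\sin\theta}\Big)\Big]-\E\Big[\xi\,q\Big(\frac{s-\xi\sin\theta}{\cos\theta}\Big)\Big].
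\]
Each of these two terms, and also $q_\theta$, is a convolution of an integrable function with a bounded integrable function. So $K_\theta$ and $q_\theta$ are bounded, uniformly continuous and integrable. Moreover $q_\theta$ is even, $K_\theta$ is odd, and $|K_\theta|\le2\norm q_\infty\E|\xi|$ for all $\theta$.

\begin{lemma}\label{lem:dense}
Suppose Assumption~\ref{ass:noise} holds and $\xi$ is not Gaussian. Then every odd continuous vector field on a closed ball centered at $0\in\R^d$ is a uniform limit of finite positive combinations of pair fields.
\end{lemma}

\begin{proof}
As $\gamma\downarrow0$, the field $\gamma^{-1}\Gamma_{\theta,u,-\gamma v}$ converges uniformly on the ball to $K_\theta(\inner{u}{\cdot})v$. Since $v$ is arbitrary, the closure of the positive combinations contains the linear span of these fields. Odd polynomials are dense in the odd continuous functions, and they are spanned by the powers $\inner{u}{\cdot}^j$ with $j$ odd. It therefore suffices to show that the functions $s\mapsto K_\theta(\lambda s)$, for $\theta\in(0,\pi/2)$ and $\lambda>0$, span a dense subspace of $\{k\in C[0,1]:k(0)=0\}$.

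Suppose they do not. Then a nonzero finite signed measure $\mu$ on $(0,1]$ satisfies $\int K_\theta(\lambda s)\,d\mu(s)=0$ for all $\theta$ and $\lambda$. Since $\partial_\theta U_\theta=-W_\theta$, every $k\in C_c^1(\R)$ satisfies $\partial_\theta\E k(U_\theta)=-\int k'K_\theta$. Also $\E k(U_\theta)=-\int k'(s)\P(U_\theta\le s)\,ds$. Hence
\[
\P(U_\theta\le s)-\P(\xi\le s)=\int_0^\theta K_{\theta'}(s)\,d\theta'\qquad\text{for all }s.
\]
Indeed, the two sides are continuous, have the same distributional derivative, and vanish at $s=0$.

By the symmetry of $U_\theta$, it follows that $\int\P(|U_\theta|/s\le\lambda)\,d\mu(s)=\int\P(|\xi|/s\le\lambda)\,d\mu(s)$ for all $\lambda>0$. As functions of $\lambda$, these are the distribution functions of two finite signed measures on $(0,\infty)$. Integrating $\lambda^{i\omega}$ against both measures gives
\[
\big(\E|U_\theta|^{i\omega}-\E|\xi|^{i\omega}\big)\int s^{-i\omega}\,d\mu(s)=0\qquad\text{for all }\omega\in\R.
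\]
The second factor is continuous and not identically zero, so the first vanishes on an interval. The first factor is analytic in the strip $|\mathrm{Im}\,\omega|<1$, because both variables have bounded densities and finite means. Hence it vanishes identically.

Thus $|U_\theta|$ has the law of $|\xi|$, and by symmetry $U_\theta$ has the law of $\xi$, for every $\theta$. The characteristic function of $\xi$ then satisfies $\hat q(s)\hat q(t)=\hat q(\sqrt{s^2+t^2})$. So $\hat q(\sqrt{\cdot})$ is an exponential function and $\xi$ is Gaussian, a contradiction.
\end{proof}

\section{Lemmas for proving Theorem~\ref{thm:main}}

Throughout this appendix, $\phi$ is a clipping map, Assumption~\ref{ass:noise} holds, $n\ge3$ and $b\ge2$.

\subsection{The form of the clipping map}

Let $\Psi(a,t)=\E\,\phi((t+\xi)a)$. This function is bounded and continuous, and $\Psi(a,0)=0$. By unimodality, there is a finite measure $\nu$ on $(0,\infty)$ with $q(s)=\nu((|s|,\infty))$ for almost every $s$. Hence $\Psi(a,t)=\int\!\int_{t-r}^{t+r}\phi(sa)\,ds\,d\nu(r)$, and
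\[
\psi(a):=\partial_t\Psi(a,0)=2\int\phi(ra)\,d\nu(r).
\]
So $\psi$ is continuous, and $\inner{\psi(a)}{a}>0$ for $a\ne0$.

\begin{lemma}\label{lem:half}
If there is no trap, then for each $u\ne0$ there is $w_u$ with $\inner{w_u}{u}=1$ such that
\[
\inner{w_u}{\Psi(a,\lambda\inner{a}{u})}\ge0\qquad\text{for all $a\in\R^n$ and $\lambda>0$.}
\]
\end{lemma}

\begin{proof}
Choose nonzero $a_1,\dots,a_{n-1}\in u^\perp$ one at a time, with $a_i\perp\psi(a_j)$ for $j<i$. The matrix $B=(\inner{a_i}{\psi(a_j)})_{ij}$ is triangular with a positive diagonal. Hence the $a_i$ form a basis of $u^\perp$, and the $\psi(a_j)$ together with $u$ form a basis of $\R^n$. Define $w=w_u$ by $\inner{w}{u}=1$ and $w\perp\psi(a_j)$ for all $j$.

Suppose the inequality fails for some $a$ and $\lambda$. Then $\inner{a}{u}\ne0$. By continuity, there are $c_0>0$ and $\lambda'\in(0,\lambda)$ with $\inner{w}{\Psi(a,y\inner{a}{u})}\le-c_0$ for all $y\in[\lambda',\lambda]$. Consider the design that gives probability $p$ to each $a_j$, probability $\gamma p$ to $a$, and the remaining probability to $0$. Batches with two or more nonzero features have probability $O(p^2)$. So as $p\to0$, uniformly on $\R^n$,
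\[
\frac{F(x)}{bp}\to\bar F(x):=\sum_j\Psi(a_j,\inner{a_j}{x})+\gamma\Psi(a,\inner{a}{x}).
\]

Use the linear coordinates $y=\inner{w}{x}$ and $z_j=\inner{a_j}{x}$, in which $x=yu+O(\norm z)$. As $z\to0$, the corresponding coordinates of $\bar F$ satisfy, uniformly in $y$,
\[
\bar F_z=Bz+o(\norm z)+O(\gamma),\qquad
\bar F_y=o(\norm z)+\gamma\inner{w}{\Psi(a,\inner{a}{x})}.
\]
The eigenvalues of $B$ are positive, so some $S\succ0$ solves $SB+B^\top S=I$. For $h=z^\top Sz$ we get
\[
\inner{\nabla h}{\bar F}=(1+o(1))\norm z^2-O(\gamma\norm z).
\]
Choose a large constant $C$, and then a small $\gamma$. This expression then has a positive lower bound on $\{C\gamma^2\le h\le2C\gamma^2\}$. On $\Omega=\{h\le2C\gamma^2\}$ we have $\norm z=O(\gamma)$, so $\bar F_y\le-c_0\gamma/2$ there whenever $y\in[\lambda',\lambda]$. Both signs carry over to $F$ when $p$ is small.

Start at $x_0=\lambda u$. Lemma~\ref{lem:barrier}(b), applied to $h$, keeps the iterates in $\Omega$ for small steps. Applied to $-y$ on $\Omega$, it gives $\inner{w}{x_t}\ge\lambda'$ for all $t$. This is a trap.
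\end{proof}

\begin{lemma}\label{lem:proj}
Let $\psi:\R^n\to\R^n$ be continuous, with $\inner{\psi(a)}{a}>0$ for $a\ne0$. If $\psi$ maps every linear hyperplane into a linear hyperplane, then there is an invertible matrix $M$ with $\psi(a)\in\R Ma$ for all $a$.
\end{lemma}

\begin{proof}
For a subspace $A$, let $T(A)$ be the span of $\psi(A)$. We have $\dim T(A)\ge\dim A$, since otherwise some nonzero $a\in A$ would be orthogonal to $\psi(a)$. Equality holds for hyperplanes, and we extend it by downward induction. Suppose $\dim A=k\le n-2$ and $\dim T(A)>k$. Then $T(A')=T(A)$ for every $A'\supset A$ of dimension $k+1$. These subspaces cover $\R^n$, so $\dim T(\R^n)=k+1<n$, a contradiction.

Hence $\psi$ induces a continuous self-map $\bar\psi$ of real projective space. It sends each line into a line, no line to a point, and no plane into a line.

We show that $\bar\psi$ is injective. Suppose $\bar\psi(Q)=\bar\psi(Q')$ with $Q\ne Q'$. Choose a point $O$ whose image lies outside the image line of $QQ'$. The lines $\ell=OQ$ and $\ell'=OQ'$ are distinct, and both map into the line $m$ through $\bar\psi(O)$ and $\bar\psi(Q)$. In the plane $OQQ'$, the set $E$ of points with image outside $m$ is open and non-empty.

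Fix $X\in\ell\setminus\{O\}$. The line through $X$ and a point of $E$ meets $\ell'$ at some $X'\ne O$. For every $X''\in\ell$ near $X$, the line $X'X''$ still meets $E$, so its image line meets $m$ in at most one point. Hence $\bar\psi(X'')=\bar\psi(X')$. Thus $\bar\psi$ is locally constant on the connected set $\ell\setminus\{O\}$, and therefore constant on $\ell$. This is a contradiction.

A continuous injection of a circle into a circle is onto, so $\bar\psi$ maps lines onto lines. Its image is then a projective subspace, and it is the whole space because $T(\R^n)=\R^n$. The fundamental theorem of projective geometry~\cite[Chapter II]{Artin} states that a bijection of a real projective space of dimension at least two that maps lines onto lines is induced by an invertible matrix. This gives $M$.
\end{proof}

\begin{lemma}\label{lem:form}
If there is no trap, then $\phi(g)=\alpha(g)Mg$, where $\inner{Mv}{v}>0$ for all $v\ne0$.
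\end{lemma}

\begin{proof}
Divide the inequality of Lemma~\ref{lem:half} by $\lambda$ and let $\lambda\to0$. This gives $\inner{w_u}{\psi(a)}\inner{a}{u}\ge0$ for all $a$. By continuity, $\psi(u^\perp)\subseteq w_u^\perp$, so Lemma~\ref{lem:proj} provides a matrix $M$. The form $\inner{Mv}{v}$ does not vanish on the unit sphere, so we may take it to be positive.

Now $M^\top w_u$ is orthogonal to $u^\perp$, so $w_u$ is a multiple of $M^{-\top}u$. The multiple is positive because $\inner{w_u}{u}=1$. Lemma~\ref{lem:half} therefore says that
\[
\inner{x}{M^{-1}\Psi(a,\inner{a}{x})}\ge0\qquad\text{for all }a,x.
\]
Fix $a\ne0$ and $t$. The linear function $\inner{\cdot}{M^{-1}\Psi(a,t)}$ is bounded below on the affine hyperplane $\{x:\inner{a}{x}=t\}$, so $\Psi(a,t)\in\R Ma$. Finally, $\Psi(g/t,t)=\E\,\phi(g+\xi g/t)\to\phi(g)$ as $t\to\infty$. Hence $\phi(g)\in\R Mg$.
\end{proof}

\subsection{Realizing pair fields}

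Let $\phi(g)=\alpha(g)Mg$, where $\inner{Mv}{v}>0$ for $v\ne0$, and set $\alpha(0)=1$. By Definition~\ref{def:map}, $\alpha$ is positive, even and continuous away from $0$, and $\alpha(g)\asymp\min\{1,1/\norm g\}$. Projecting on the direction of $a$ and using the bound on $q$, we obtain
\begin{equation}\label{eq:log}
\sup_{g_0\in\R^n}\E\,\alpha(g_0+\xi a)=O\Big(\frac{\log\norm a}{\norm a}\Big)\qquad\text{for }\norm a\ge2 .
\end{equation}

In any orthonormal coordinates, split $x=(y,z)\in\R^d\times\R^{n-d}$ with $1\le d\le n-2$. Let $N$ be the upper-left $d\times d$ block of $M^{-1}$. It satisfies $\inner{Ny}{y}>0$ for $y\ne0$. For $\delta>0$, define $\Pi x=\delta N^{-1}(M^{-1}x)_y$. Then
\begin{equation}\label{eq:Pi}
\Pi x=\delta y+O(\delta\norm z),\qquad \Pi F(x)=\delta N^{-1}G_y(x).
\end{equation}

\begin{lemma}\label{lem:slow}
Let $\Gamma=\sum_k\lambda_k\Gamma_{\theta_k,u_k,v_k}$ be a finite sum with $\lambda_k>0$, and let $R,\eps>0$. There exist a design, $\kappa>0$, $\delta\in(0,1]$ and $\rho\in(0,\eps]$ such that:
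\begin{enumerate}[label=(\roman*),nosep]
\item if $z_0=0$, then $\sup_t\norm{z_t}\le\rho$ for small steps;
\item if $\norm z\le\rho$ and $\norm{\Pi x}\le R$, then $\norm{\kappa^{-1}\Pi F(x)-N^{-1}\Gamma(\Pi x)}\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
After adding terms with $v_k=0$, we may assume that the $u_k$ span $\R^d$. We choose the parameters in the following order: $p_\star$ small, $p$ small, $L$ large, $\rho$ and $\delta$ small, and $\Lambda$ large. Implied constants do not depend on these parameters.

\emph{The design.}
Choose pairwise non-parallel unit vectors $\omega_k\in\R^{n-d}$, which is possible because $n-d\ge2$. Put
\[
\ell=\frac{\log L}{L},\qquad m_k=\int_{-1}^1\alpha\big((0,Ls\omega_k)\big)\,ds\asymp\ell,\qquad p_k=p\sqrt{\lambda_k\ell/m_k}=O(p).
\]
Let $A_k=(\delta u_k,L\omega_k)$ and $B_k=(\delta v_k,0)$. The design consists of the following atoms, which we regard as labeled.
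\begin{itemize}[leftmargin=*,nosep]
\item The two features of \emph{pair} $k$ are $A_k\cos\theta_k+B_k\sin\theta_k$ and $A_k\sin\theta_k-B_k\cos\theta_k$. Each has probability $p_k$.
\item The \emph{pins} are $(0,\Lambda e_j)$ for $j=1,\dots,n-d$. Each has probability $p_\star$.
\item The zero feature has the remaining probability $p_0\ge1/2$.
\end{itemize}
These atoms span $\R^n$.

\emph{The pins confine $z$.}
Let $\beta_j(r)=\Lambda r\,\alpha((0,\Lambda re_j))$ and $\chi_j(s)=\E\beta_j(\Lambda s+\xi)$. The function $\beta_j$ is odd and positive for $r>0$. It is bounded, and it is bounded below by a positive constant for $r\ge1$, both uniformly in $\Lambda\ge1$. Consequently:
\begin{itemize}[leftmargin=*,nosep]
\item $\chi_j$ is odd and bounded, and it is Lipschitz because $q$ has bounded variation;
\item $\chi_j(s)=\int_0^\infty\beta_j(r)[q(r-\Lambda s)-q(r+\Lambda s)]\,dr\ge0$ for $s\ge0$;
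\item there are constants $c_0,C_0>0$ such that $\chi_j(s)\ge c_0$ for $s\ge C_0/\Lambda$.
\end{itemize}
Let $h(z)=\sum_j\int_0^{z_j}\chi_j$. Separating the batches whose only nonzero feature is a single pin gives
\[
G(x)=bp_\star p_0^{b-1}\,(0,\nabla h(z))+O(p_\star^2+p)\qquad\text{for all }x.
\]
Since $F=MG$, there is a constant $c_1>0$ with
\[
\inner{\nabla h}{F_z}\ge c_1p_\star\norm{\nabla h}^2-O(p_\star^2+p)\norm{\nabla h}.
\]
Fix $p_\star$ small and require $p\le p_\star^2$. The right side is then positive whenever $\norm z_\infty\ge C_0/\Lambda$.

We also have $c_0(\norm z_\infty-C_0/\Lambda)\le h(z)\le O(\norm z_\infty)$. So for a large constant $C_1$, Lemma~\ref{lem:barrier}(b) applies with $h_-=C_1/\Lambda$, $h_+=2C_1/\Lambda$ and $\Omega=\R^n$. It gives $\sup_t\norm{z_t}=O(1/\Lambda)$ for small steps. This proves (i), because $\Lambda$ is chosen after $\rho$.

\emph{The drift of $y$.}
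Write $\bar y=\delta y$, and restrict attention to $\norm{\bar y}\le R+1$ and $\norm z\le1$. Write the features of a batch as $a_i=(\delta w_i,a_{i,z})$, so that $w_i=0$ unless $a_i$ belongs to a pair. Then
\begin{equation}\label{eq:Gy}
\frac{G_y(x)}{\delta}=\E\Big[\alpha(g)\sum_ir_iw_i\Big],\qquad r_i=\inner{w_i}{\bar y}+\inner{a_{i,z}}{z}+\xi_i .
\end{equation}
Batches that contain a pin contribute $O(L\log\Lambda/\Lambda)$ to \eqref{eq:Gy}. To see this, integrate first over the noise of one pin using \eqref{eq:log}, and note that $\E|r_i|=O(L)$ for a pair feature.

Let $H(\bar y,z,\delta)$ be the contribution of the batches without a pin. It does not depend on $\Lambda$. It is jointly continuous, including at $\delta=0$, by dominated convergence: $\alpha$ is bounded, and $g_z\ne0$ almost surely whenever the batch contains a pair feature. We compute $H(\bar y,0,0)$ by splitting the nonzero batches into three types.

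\begin{enumerate}[leftmargin=*]
\item \emph{One pair feature, two copies of one atom, or two features from different pairs.} Since the $\omega_k$ are pairwise non-parallel, $\norm{\sum_ir_iw_i}=O(\norm g/L)$. Since $\alpha(g)\norm g$ is bounded, these batches contribute $O(1/L)$.

\item \emph{Three or more pair features.} These batches have probability $O(p^3)$. For each pair feature $i$, integrating first over the noise of another one and using \eqref{eq:log} gives $\E[\alpha(g)|r_i|]=O(\ell)$. They contribute $O(p^3\ell)$.

\item \emph{Exactly the two features of pair $k$.} This has probability $b(b-1)p_k^2p_0^{b-2}$. Here $g=XA_k+X'B_k$, where
\[
X=\inner{u_k}{\bar y}+U_{\theta_k},\qquad X'=\inner{v_k}{\bar y}+W_{\theta_k}.
\]
At $\delta=0$, the conditional expectation in \eqref{eq:Gy} equals $\E[\alpha((0,LX\omega_k))(Xu_k+X'v_k)]$. The term with $u_k$ is $O(1/L)$. The coefficient of $v_k$ is
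\[
\int\alpha\big((0,Ls\omega_k)\big)J(s)\,ds,\qquad
J(s)=\inner{v_k}{\bar y}\,q_{\theta_k}(s-\inner{u_k}{\bar y})+K_{\theta_k}(s-\inner{u_k}{\bar y}).
\]
As $\bar y$ varies, the functions $J$ are equicontinuous and bounded in $L^1$ and $L^\infty$. For fixed $s_0\in(0,1)$, the range $|s|>s_0$ contributes $O(1/(Ls_0))=o(m_k)$, both to this integral and to $m_k$. Hence the integral equals $m_k(J(0)+o(1))$ as $L\to\infty$, uniformly in $\bar y$. Finally, $J(0)v_k=\Gamma_{\theta_k,u_k,v_k}(\bar y)$.
\end{enumerate}

Let $\kappa_0=b(b-1)p^2p_0^{b-2}\ell$. Since $p_k^2m_k=p^2\lambda_k\ell$, the three types add up to
\[
\kappa_0^{-1}H(\bar y,0,0)=\Gamma(\bar y)+O(p)+O\Big(\frac1{p^2\log L}\Big)+o(1)\qquad(L\to\infty).
\]
Choose $p$ and then $L$ to make these errors small. By uniform continuity, choose $\rho$ and $\delta$ so that $\kappa_0^{-1}\norm{H(\bar y,z,\delta)-H(\bar y,0,0)}$ is small for $\norm z\le\rho$. By \eqref{eq:Pi}, this choice can also make $\norm{\Pi x-\bar y}\le1$ and $\norm{\Gamma(\Pi x)-\Gamma(\bar y)}$ small. Lastly, choose $\Lambda$ so that (i) holds and the batches with a pin are negligible relative to $\kappa_0$. Then \eqref{eq:Pi} gives (ii) with $\kappa=\delta^2\kappa_0$.
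\end{proof}

\begin{lemma}\label{lem:trap}
Suppose that a finite positive combination $\Gamma$ of pair fields and a matrix $S\succ0$ satisfy $\inner{Sy}{N^{-1}\Gamma(y)}<0$ whenever $y^\top Sy=1$. Then there is a trap.
\end{lemma}

\begin{proof}
By compactness, the inequality holds with a uniform margin on a shell $\{s_0\le y^\top Sy\le1\}$ with $s_0\in(0,1)$. Apply Lemma~\ref{lem:slow} with a ball that contains the shell and with a small $\eps$. Let $h(x)=-(\Pi x)^\top S\,\Pi x$. By part (ii), $\inner{\nabla h}{F}>0$ wherever $\norm z\le\rho$ and $-1\le h\le-s_0$. Start at a point with $z_0=0$ and $h(x_0)=-1$. By part (i) and Lemma~\ref{lem:barrier}(b), for small steps $h(x_t)\le-s_0$ for all $t$. So the iterates stay bounded away from $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Conditions (i) and (ii) imply consistency.}
Let $\xi\sim\mathcal N(0,\sigma^2)$. Condition on the features, and put $m=(\inner{a_i}{x})_{i\le b}$ and $\boldsymbol\xi=(\xi_i)_{i\le b}$. The residual vector is $r=m+\boldsymbol\xi$, and $\inner{g}{x}=\inner{r}{m}$. Shifting the Gaussian density and using that $\alpha$ is even, we get
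\[
\E\big[\alpha(g)\inner{g}{x}\big]
=e^{-\norm m^2/(2\sigma^2)}\,
\E\Big[\alpha\Big(\sum_i\xi_ia_i\Big)\inner{\boldsymbol\xi}{m}\sinh\frac{\inner{\boldsymbol\xi}{m}}{\sigma^2}\Big].
\]
This is non-negative, and it is positive when $m\ne0$. The design spans $\R^n$, so $\inner{G(x)}{x}>0$ for all $x\ne0$.

For $h(x)=\frac12x^\top M^{-1}x$, the symmetry of $M$ and the boundedness of $\phi$ give
\[
\E[h(x_{t+1})\mid x_t]\le h(x_t)-\eta_t\inner{G(x_t)}{x_t}+O(\eta_t^2).
\]
By the Robbins--Siegmund theorem, almost surely $h(x_t)$ converges and $\sum_t\eta_t\inner{G(x_t)}{x_t}<\infty$. The continuous function $\inner{G(x)}{x}$ has a positive minimum on each compact set that avoids $0$. Since $\sum_t\eta_t=\infty$, the limit of $h(x_t)$ is $0$.

\paragraph{If there is no trap, then (i) and (ii) hold.}
It suffices to prove Claims~\ref{cl:form}--\ref{cl:sym}. Claim~\ref{cl:form} is Lemma~\ref{lem:form}.

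For Claim~\ref{cl:gauss}, take $d=1$, so that $N$ is a positive number. Lemma~\ref{lem:dense} gives a combination $\Gamma$ within $1/2$ of $y\mapsto-y$ on $[-1,1]$. Lemma~\ref{lem:trap} then applies with $S=1$.

For Claim~\ref{cl:sym}, the matrix $M^{-1}$ is not symmetric. Since $n\ge4$, we can take $d=2$ and order the coordinates so that $N\ne N^\top$. Let $S=N+N^\top\succ0$ and $B=N^{-\top}S$.

For $y\ne0$, the vectors $y$ and $By$ are linearly independent. Indeed, if $Sy=\lambda N^\top y$, then the inner product with $y$ gives $\lambda=2$. So $(N-N^\top)y=0$, which is impossible because a nonzero antisymmetric $2\times2$ matrix is invertible. Hence, on the ellipse $\mathcal E=\{y:y^\top Sy=1\}$, the equations $\inner{v(y)}{y}=1$ and $\inner{v(y)}{By}=-1$ define a continuous field $v$.

Under Gaussian noise, the pair fields are $\inner{v}{y}\,q(\inner{u}{y})\,v$. Let $y^\perp$ denote the rotation of $y$ by a right angle, and define
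\[
\Gamma(y)=\int_{\mathcal E}\inner{v(\tilde y)}{y}\,q\big(\lambda\inner{\tilde y^\perp}{y}\big)\,v(\tilde y)\,d\tilde y .
\]
For $y\in\mathcal E$,
\[
\inner{Sy}{N^{-1}\Gamma(y)}=\int_{\mathcal E}\inner{v(\tilde y)}{y}\,\inner{v(\tilde y)}{By}\,q\big(\lambda\inner{\tilde y^\perp}{y}\big)\,d\tilde y .
\]
The product of the first two factors is $-1$ at $\tilde y=\pm y$. So it is at most $-1/2$ on arcs of a fixed length around these two points. The Gaussian factor has integral at least of order $1/\lambda$ on these arcs, and it is exponentially small in $\lambda^2$ elsewhere. For large $\lambda$, the integral is therefore negative for all $y\in\mathcal E$. The same holds for a sufficiently fine Riemann sum, which is a finite positive combination of pair fields. Lemma~\ref{lem:trap} gives a trap. \qed

\section{Proof of Theorem~\ref{thm:universal}}

Here $M=I$, so $N=I$ and $\Pi x_t=Y_t$. Let $K$ be a Lipschitz constant of $V$, and put $R'=Re^{KT}+1$. Since $V(0)=0$, a trajectory that starts in the ball of radius $R$ stays in the ball of radius $R'-1$ up to time $T$.

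Fix $\eps'\in(0,\eps]$. By Lemma~\ref{lem:dense}, choose $\Gamma$ with $\norm{\Gamma+V}\le\eps'$ on the ball of radius $R'$. Apply Lemma~\ref{lem:slow} with $R'$ and $\eps'$. Its part (i) gives the bound on $Z_t$. Combine its part (ii) with Lemma~\ref{lem:barrier}(a), applied to each coordinate of $\Pi x$. For small steps, we get
\[
\Big\|Y_t-Y_s-\kappa\sum_{j=s}^{t-1}\eta_jV(Y_j)\Big\|\le\eps'(1+2T)
\]
for all $s<t$ such that $\tau_t-\tau_s\le T$ and $\norm{Y_j}\le R'$ for $s\le j<t$.

If $\norm{Y_s}\le R$, the points $\Phi_{\tau_t-\tau_s}(Y_s)$ satisfy the same relation with error $O(\sup_j\eta_j)$, which is at most $\eps'$ for small steps. The discrete Gronwall inequality gives
\[
\norm{Y_t-\Phi_{\tau_t-\tau_s}(Y_s)}\le2\eps'(1+T)e^{KT}.
\]
Choose $\eps'$ so that the right side is at most $\min\{1,\eps\}$. Then $\norm{Y_t}\le R'$, so induction on $t$ extends the bound to the whole window. \qed

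\section{Proof of Theorem~\ref{thm:double}}

\paragraph{Part (a).}
The function $f$ is a strongly convex quadratic with minimum $0$, and $\E\norm{\mathcal G(x)}^2=O(1+f(x))$. Let $\bar P(x)=\E P(\mathcal G(x))$. Since the two samples are independent,
\[
\E[f(x_{t+1})\mid x_t]\le f(x_t)-\eta_t\inner{\bar P(x_t)\nabla f(x_t)}{\nabla f(x_t)}+O(\eta_t^2)(1+f(x_t)).
\]
By the Robbins--Siegmund theorem, almost surely $f(x_t)$ converges and the subtracted terms are summable. In particular, the iterates are bounded. For $x$ in a bounded set, Markov's inequality places $\mathcal G(x)$ in a fixed ball with probability at least $1/2$. Hence $\inner{\bar P(x)\nabla f(x)}{\nabla f(x)}\ge\mu'f(x)$ on that set, for some $\mu'>0$. Since $\sum_t\eta_t=\infty$, the limit of $f(x_t)$ is $0$.

\paragraph{Part (b).}
Let $\alpha=\min\{1,c/\norm{g^c}\}$ and $s^2=\sigma^2(1+\norm x^2)$. We have $\alpha\norm{\nabla f(x)}\le c+\norm{g^c-\nabla f(x)}$ and $\alpha\ge c/(c+\norm{g^c})$. Independence and Jensen's inequality give
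\[
\E\norm{\alpha g}^2\le2c^2+3s^2,\qquad \bar\alpha(x):=\E\alpha\ge\frac{c}{c+\norm{\nabla f(x)}+s}.
\]
For every minimizer $u$, convexity yields
\[
\E[\norm{x_{t+1}-u}^2\mid x_t]\le\norm{x_t-u}^2-2\eta_t\bar\alpha(x_t)(f(x_t)-f(u))+O(\eta_t^2)(1+\norm{x_t-u}^2).
\]
So almost surely $\norm{x_t-u}$ converges for all $u$ in a countable dense set of minimizers, and hence for all minimizers. The iterates are bounded, so $\inf_t\bar\alpha(x_t)>0$. Summability of the subtracted terms then gives $\liminf_tf(x_t)=\min f$. Some cluster point $u$ is therefore a minimizer. Since $\norm{x_t-u}$ converges, $x_t\to u$. \qed

\end{document}
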